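# Robust exponential separation in sensing continuous signals via a small quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squeezing can exponentially shorten the time needed to learn a pattern in a continuously evolving signal, but that separation disappears once a classical learner has logarithmically many sensors. We prove an exponential separation that survives far larger increases in hardware, for a standard task: finding a delayed, Doppler-shifted echo in white Gaussian noise. When the delay takes one of $2^n$ values, a device of $2n+4$ qubits with static couplings finds it in sensing time $O(n)$, in units of the longest delay. Time $2^{\Omega(n)}$ is necessary for multimode Gaussian sensors, for linear optics with arbitrary single-mode detectors, and for few-level sensors linked to an unlimited quantum computer by discrete operations. These lower bounds allow adaptive control at arbitrary times. They persist when the number of sensors, their coupling, squeezing and dimension, and the number of linking operations are as large as $2^{n/50}$.

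## I. Introduction

Quantum control of a sensor can reduce the time it takes to learn about a classical field. For a static field, the gain from squeezing or entanglement is at most quadratic [1]. Fields that vary in time leave room for more, and several works find exponential gains when the signal is accessed through a prescribed sequence of channel uses [2–5]. An experimenter, however, may act on the sensor at any moment. Mele, Meister, Zhao, Chen and Huang [6] proved a separation that allows for this freedom. They showed that a single-mode Gaussian sensor needs exponential time to learn a parity hidden in $T$ pulses, unless its squeezing reaches order $\sqrt{\log T}$.

As those authors observe, the same speedup is available with no quantum resource. It suffices to average about $\log T$ unsqueezed modes, or to raise the signal amplitude by about $\sqrt{\log T}$. Their signals are also designed for the purpose, and their lower bound leaves open multiple modes, non-destructive measurements and photon counting. We therefore ask:

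> *Is there a natural signal on which a quantum sensor is exponentially faster than conventional sensors, even when these are far more numerous, more strongly coupled and more squeezed?*

In this work, we show that the answer is yes. The signal is Gaussian noise together with its own echo, whose delay and Doppler shift are both unknown. This is the basic model of passive radar and of delay–Doppler estimation [7]. The signal has constant mean power and a flat spectrum, and the pattern to be learned is a two-point correlation. Two sensing qubits, each statically coupled to a small memory register, find the echo in time logarithmic in the bandwidth. Sensors based on squeezing, on photon counting, or on few-level probes need time polynomial in the bandwidth.

Most of the work lies in the lower bounds. A conventional sensor with continuous control can lock in to any waveform and measure it very precisely. We show that, however it adapts, it effectively sees only a few linear functionals of the signal. An echo with unknown delay and Doppler shift is almost invisible in any few such functionals.

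## II. Main Results

We work in the frame rotating at the carrier frequency. A signal with complex envelope $f(t)$ drives $K$ sensors through
$$H(t)=\sum_{m=1}^K\Big(f(t)\,c_m^\dagger+\overline{f(t)}\,c_m\Big).\tag{1}$$
For a bosonic mode, $c_m$ is its annihilation operator times a coupling of modulus at most $g$. For a finite-dimensional sensor, $c_m$ is any operator of norm at most $g$.

We consider three classes of protocols. In each, the operations and their timing may depend on all earlier outcomes, and classical computation is free.

**(I) Gaussian protocols.** The learner has $K$ sensing modes and any number of ancillary modes. It may prepare Gaussian states with squeezing at most $z$, meaning covariance at least $z^{-2}$ times that of the vacuum. It may apply passive linear optics and displacements at any time. It may also measure and discard any subset of modes with a Gaussian measurement, while the others keep evolving. This contains the class studied in [6].

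**(II) Photodetection protocols.** The modes and controls are as in (I), with coherent states as inputs. Any mode may be measured with an arbitrary single-mode POVM and then discarded. This covers spectrometers, delay lines and interferometers of any size, with photon counting, local oscillators and feedback.

**(III) Few-level protocols.** Each sensor, including its local memory, has dimension at most $d$ and may be controlled and measured individually without restriction. The learner also has an unlimited quantum computer that does not couple to the signal. At up to $G$ instants, it may apply an arbitrary joint operation to the computer and all the sensors. This covers dynamical decoupling, GHZ probes, and channel-query protocols on such sensors with unlimited quantum memory.

We take $K,g,z,d,G\ge1$ in all lower bounds.

### A. Finding an echo in noise

We choose the longest possible delay as the unit of time and fix the spectral density of the noise. The growing parameter is the bandwidth $T=2^n$, the number of pulses per unit time. As in [6], the signal is a pulse train,
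$$f(t)=\sqrt T\sum_{j\ge1}\xi_j\,\varphi(Tt-j+1),\tag{2}$$
where $\varphi\ge0$ is a known continuous profile supported on $[0,1]$ with unit integral.

**Problem 1 (Echo Problem).** Fix an echo strength $r\in(0,1)$. Let $(w_j)_{j\in\mathbb Z}$ be independent standard complex Gaussians. The delay $\Delta\in\{0,\dots,T-1\}$, the Doppler shift $\nu\in[0,2\pi)$ and the phase $\nu_0\in[0,2\pi)$ are unknown. If $\Delta=0$, there is no echo and $\xi_j=w_j$. Otherwise,
$$\xi_j=\frac{w_j+r\,e^{i(\nu j+\nu_0)}\,w_{j-\Delta}}{\sqrt{1+r^2}}.$$
The learner has access to the evolution (1) for $0\le t\le\tau$. It must output $\Delta$ with probability at least $2/3$, for every value of the unknowns. We call $\tau$ the *sensing time*.

### B. Exponential separation with $2n+4$ qubits

Throughout, $T$ is sufficiently large, and implicit constants depend only on $r$ and $\varphi$.

**Theorem 1 (Robust exponential separation).**

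1. *The Echo Problem can be solved in sensing time $O(n)$ with two sensing qubits of coupling at most $1$ and $2n+2$ memory qubits. The protocol uses a static two-body Hamiltonian and $O(n^3)$ gates.*
2. *Every protocol in classes (I)–(III) that solves it satisfies*
$$\text{(I)}\ \ \tau=\Omega\!\Big(\frac{T}{(g^2Kz^2)^2}\Big),\qquad \text{(II)}\ \ \tau=\Omega\!\Big(\frac{T^{1/8}}{g^2K}\Big),\qquad \text{(III)}\ \ \tau=\Omega\!\Big(\frac{T^{1/6}}{g^2K^2(Kd^2G)^{1/3}}\Big).$$
*In particular, $\tau=\Omega(2^{n/20})$ whenever $K,g,z,d,G\le2^{n/50}$.*
3. *The Gaussian bound is nearly attained: class (I) contains a protocol with $\tau=O\big(1+T\log T/(g^2Kz^2)^2\big)$.*

The protocol in part 1 is itself of type (III), with $d=2^{n+2}$ and $G=O(n)$. Conversely, if $K,g,G,\tau$ are polynomial in $n$, part 2 forces $\log_2d\ge n/4-O(\log n)$. In this regime, $\Theta(n)$ qubits per sensor are necessary and sufficient.

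The separation is exponential in the number of qubits and polynomial in the bandwidth. The next statement shows that no advantage at polynomial coupling and sensing time can withstand an arbitrary polynomial in $T$ of extra hardware.

**Theorem 2 (Limit of robustness).** *Take any quantum protocol with $\|\sum_mc_m\|\le\Gamma$ and integer sensing time $\tau$. A Gaussian protocol with $K$ modes, $g=z=1$ and the same sensing time reproduces its output distribution on every signal (2), up to total variation distance $4\Gamma^2T\tau/K$.*

#### Proof outline

***Upper bound.*** A register in superposition sets the resonance frequency of a sensing qubit. If the qubit absorbs one quantum, the register is left in a state close to $\sum_j\xi_j|j\rangle$, up to a Fourier transform. A second qubit starts in its excited state. If it emits one quantum, its register holds the exact complex conjugate.

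Bell measurements on a state and its conjugate estimate the squared expectations of all shift-and-modulate operators at once [8]. Here these numbers form the squared ambiguity function of the signal, which peaks at the echo. The waveform changes from round to round but the peak does not, so $O(n)$ rounds locate it.

***Continuous-time lower bounds.*** The echo perturbs the covariance of the signal by a matrix $E_\theta$. Averaging over delay and Doppler shift shows that the restriction of $E_\theta$ to any $R$-dimensional subspace has norm $O(R/\sqrt T)$. We deduce that $R$ adaptive linear measurements cannot detect the echo when $R\ll\sqrt T$.

Gaussian protocols are noisy linear measurements. An arbitrary single-mode detector can be simulated by such measurements through rejection sampling. For few-level sensors we cut time into slices. Once the transcript is fixed, the signal in each slice acts only through a few small matrices, so the relevant second derivatives of the likelihood have low rank.

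## III. Discussion

Theorem 1 gives an exponential separation in sensing time that cannot be reproduced by a moderate gain in sensitivity. It also gives continuous-time control a new role. In [6], such control threatens separations proved with channel queries. Here it is the source of the advantage: an always-on coupling to $O(n)$ qubits achieves what an unlimited quantum computer cannot achieve through $\mathrm{poly}(n)$ discrete interactions with $\mathrm{poly}(n)$ sensing qubits.

The protocol averages a bounded statistic with a constant gap. It therefore tolerates a small constant error probability in each round, and it needs coherence for only a constant time. Its strongest coupling is of the order of the bandwidth, and its classical post-processing takes time polynomial in $T$. We have not optimized the constants.

Two questions remain open. The exponents $1/8$ and $1/6$ are probably not optimal, and we expect that both classes need time nearly linear in $T$ at constant hardware. It would also be useful to extend the analysis to coloured noise and to the wideband echoes that arise in astronomy.

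# Appendices

Appendix A discusses earlier work, and Appendix B collects standard facts. Appendix C reduces the Echo Problem to hypothesis testing. Appendix D proves the lower bounds, and Appendix E gives the protocols.

## Appendix A: Relation to previous work

The closest work is Ref. [6], whose pulse model and notion of sensing time we adopt. Refs. [2–4] prove exponential separations in the number of channel uses. Park and Oh [5] prove one in acquisition time, against learners that read out in fixed time bins. The efficient protocols of [5, 6] record the signal with Gaussian noise of at least inverse-polynomial variance, which polynomially many unsqueezed sensors can also do.

Allen et al. [9] let a quantum register select the sensed frequency and obtain a Grover-type speedup. Liu et al. [10] obtain quadratic speedups in spectroscopy, and turn one of them into an exponential separation by hiding a parity in the signal. Quantum processing also gives speedups that grow with bandwidth for estimating signal observables [11], and it has been applied to noise spectroscopy [12].

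Our protocol builds on known ideas. The Bell measurement on a state and its conjugate is due to King, Wan and McClean [8], who also suggested sensing applications. Storing weak light in logarithmically many qubits is due to Khabiboulline et al. [13]. A delay without a Doppler shift can be found from logarithmically many frequency-resolved photons [14]. Such a measurement belongs to class (II), so the unknown Doppler shift is essential here.

In the lower bounds, controlling a Gaussian testing advantage through second derivatives follows Wu's proof [15] of the Raz–Tal theorem. Bounding mutual information by a logarithmic Sobolev inequality follows [16]. To our knowledge, the three lower bounds of Theorem 1 and the resulting separation are new.

## Appendix B: Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. We use five standard facts.

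**(F1) Gaussian interpolation [17].** Let $\Sigma_0,\Sigma_1\succeq0$ and $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$. For smooth $F$ with bounded derivatives,
$$\mathbb E_{\mathcal N(0,\Sigma_1)}F-\mathbb E_{\mathcal N(0,\Sigma_0)}F=\tfrac12\int_0^1\mathbb E_{\mathcal N(0,\Sigma_s)}\langle\Sigma_1-\Sigma_0,\nabla^2F\rangle\,ds.$$

**(F2) Logarithmic Sobolev inequality [18].** If $x\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le2$ and $h$ is Lipschitz, then $\mathbb E[h^2\log(h^2/\mathbb Eh^2)]\le4\,\mathbb E\|\nabla h\|^2$.

**(F3) Donsker–Varadhan inequality.** For $Z(x,y)\ge1$, we have $\mathbb E\log Z\le\mathsf I(x;y)+\log\mathbb E'Z$. Here $\mathsf I$ is mutual information, and $\mathbb E'$ is taken over the product of the marginals.

**(F4) Fidelity.** The fidelity $\mathsf F(P,Q)=\sum\sqrt{PQ}=1-\frac12\|\sqrt P-\sqrt Q\|^2$ satisfies $\mathrm{TV}\le\sqrt{1-\mathsf F^2}$. Suppose two processes of bounded length have step-$i$ laws with fidelity at least $a_i$, where $a_i$ may depend on the history. If $\prod_ia_i\ge a$ on every branch, then the transcript laws have fidelity at least $a$. This follows by induction on the length.

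**(F5) Hanson–Wright inequality [19].** For a standard Gaussian vector $\zeta$,
$$\Pr\big[|\zeta^\top X\zeta-\operatorname{tr}X|>t\big]\le2\exp\big(-c\min\{t^2/\|X\|_F^2,\ t/\|X\|\}\big).$$

## Appendix C: The Echo Problem as a hypothesis test

Each protocol makes a bounded number of measurements, but the bound is arbitrary and never enters our estimates. In classes (II) and (III), outcome sets are countable, and continuous outcomes may be binned as finely as desired.

Write $\theta=(\Delta,\nu,\nu_0)$. The symbol $\mathbb E_\theta$ denotes the uniform average over $1\le\Delta\le T-1$ and $\nu,\nu_0\in[0,2\pi)$. Let $P_\theta$ be the law of the transcript, and let $P_0$ be its law with no echo. A successful protocol satisfies
$$\mathbb E_\theta\,\mathrm{TV}(P_0,P_\theta)\ge\tfrac13.\tag{3}$$
The delay $T-1$ is invisible in the first $T-1$ pulses, so $\tau\ge1/2$. At the cost of a factor of two, we assume that $\tau$ is a positive integer. Put $N=T\tau$.

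Collect the real and imaginary parts of $\sqrt2\,\xi_1,\dots,\sqrt2\,\xi_N$ in a vector $x\in\mathbb R^{2N}$. With no echo, $x\sim\mathcal N(0,\mathbb 1)$. With an echo, $x\sim\mathcal N(0,\mathbb 1+E_\theta)$. The $2\times2$ block $(j,j-\Delta)$ of $E_\theta$ is $\rho$ times the rotation by $\nu j+\nu_0$, where
$$\rho=r/(1+r^2)<1/2.$$
The block $(j-\Delta,j)$ is its transpose, and all other blocks vanish. By (2), every coordinate $x_k$ satisfies
$$\int|\partial f(t)/\partial x_k|\,dt=1/\sqrt{2T}.\tag{4}$$

**Lemma 1 (The echo avoids small subspaces).** *We have $\mathbb E_\theta E_\theta=0$ and $\|E_\theta\|\le2\rho$, and every row of $E_\theta$ has $\ell^1$ norm at most $2$. For every $\Pi\succeq0$,*
$$\mathbb E_\theta[E_\theta\Pi E_\theta]\preceq\min\Big\{\frac{\operatorname{tr}\Pi}T,\ \max_k\Pi_{kk}\Big\}\,\mathbb 1.$$

*Proof.* The first three claims follow from the block form. For the last, identify $\mathbb R^{2N}$ with $\mathbb C^N$, and set entries with out-of-range indices to zero. Then
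$$u^\top E_\theta v=\rho\operatorname{Re}\sum_je^{i(\nu j+\nu_0)}(\bar u_jv_{j-\Delta}+\bar v_ju_{j-\Delta}).$$
Average the square over $\nu_0$, and then over $\nu$ using Parseval's identity. The result is
$$\frac{\rho^2}2\sum_j|\bar u_jv_{j-\Delta}+\bar v_ju_{j-\Delta}|^2\le\frac14\sum_j|v_j|^2\big(|u_{j+\Delta}|^2+|u_{j-\Delta}|^2\big).$$
Write $\Pi=\sum uu^\top$, and let $\pi_j$ be the trace of its $j$th diagonal block. Summing over $u$ gives
$$\mathbb E_{\nu,\nu_0}\,v^\top E_\theta\Pi E_\theta v\le\tfrac14\sum_j|v_j|^2(\pi_{j+\Delta}+\pi_{j-\Delta}).$$
The bracket is at most $4\max_k\Pi_{kk}$, and its average over $\Delta$ is at most $\operatorname{tr}\Pi/(T-1)$. ∎

If $\nu$ is known to lie in a fraction $1/m$ of the band, the last bound of the lemma grows by at most a factor $m$. The lower bounds of Theorem 1 then hold with $T/m$ in place of $T$. The separation therefore does not require large Doppler shifts.

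## Appendix D: Lower bounds on the minimum sensing time

### 1. A linear-query model

A *linear-query algorithm* adaptively chooses vectors $a_i\in\mathbb R^{2N}$. An *exact* query returns $a_i\cdot x$ and costs $1$. A *noisy* query returns $a_i\cdot x$ plus a fresh standard Gaussian and costs $\|a_i\|^2$. The algorithm may be randomized, and it stops almost surely.

**Lemma 2.** *If the total cost never exceeds $R$, then*
$$\mathbb E_\theta\mathrm{TV}(P_0,P_\theta)\le CR/\sqrt T.$$
*If all queries are noisy and $\sum_ia_{i,k}^2\le\beta$ for every coordinate $k$ in every run, then*
$$\mathbb E_\theta\mathrm{TV}(P_0,P_\theta)\le C\beta\sqrt N.$$

*Proof.* Fix the internal randomness, and omit exact queries that lie in the span of earlier exact queries. For a vector of answers $o$, let $A$ be the matrix whose rows are the queries made. Let $D$ be the diagonal $0/1$ matrix marking the noisy ones, and put $\Sigma=AA^\top+D\succ0$.

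The conditional law of $x$ after each answer depends only on the queries made and their answers. Hence the density of $o$ is the same as for a fixed $A$. It is that of $\mathcal N(0,\Sigma)$ with no echo, and of $\mathcal N(0,\Sigma+AE_\theta A^\top)$ otherwise. Set
$$M=\Sigma^{-1/2}A,\quad v=\Sigma^{-1/2}o,\quad F=ME_\theta M^\top,\quad\Pi=M^\top M,\quad\mu=M^\top v.$$
Since $\|M\|\le1$, we have $\|F\|\le2\rho$. Using $(\mathbb 1+F)^{-1}-\mathbb 1=-F+F^2(\mathbb 1+F)^{-1}$,
$$2\log\frac{P_0(o)}{P_\theta(o)}=\log\det(\mathbb 1+F)+v^\top\big[(\mathbb 1+F)^{-1}-\mathbb 1\big]v\le\operatorname{tr}F-v^\top Fv+\frac{\mu^\top E_\theta\Pi E_\theta\mu}{1-2\rho}.$$
The first two terms on the right average to zero over $\theta$. Lemma 1 then gives
$$\mathbb E_\theta\mathrm{KL}(P_0\|P_\theta)\le C\,\mathbb E_0\Big[\min\{\operatorname{tr}\Pi/T,\ \max_k\Pi_{kk}\}\,\|\mu\|^2\Big].\tag{5}$$

With no echo, the posterior of $x$ has mean $\mu$ and covariance $\mathbb 1-\Pi$. The law of total variance gives $\mathbb E_0\|\mu\|^2=\mathbb E_0\operatorname{tr}\Pi$.

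Query $i$ lowers the trace of the current posterior covariance $V\preceq\mathbb 1$ by $\|Va_i\|^2/(a_i^\top Va_i+D_{ii})$. This is at most the cost of the query. Thus $\operatorname{tr}\Pi\le R$, and (5) is at most $CR^2/T$.

If all queries are noisy, then $\Pi\preceq A^\top A$. Hence $\Pi_{kk}\le\beta$ and $\operatorname{tr}\Pi\le2N\beta$, and (5) is at most $CN\beta^2$. Pinsker's inequality completes both cases. ∎

### 2. Gaussian protocols

Gaussian protocols have an exact classical description [20]. A phase-space point is drawn from the Wigner function and moves under the classical equations of motion. The outcome of a Gaussian measurement is a randomized function of the coordinates of the measured modes.

The Wigner function of each input state is a Gaussian of covariance $\mathbb 1/(2z^2)$, shifted by an independent Gaussian vector. We help the learner by revealing these shifts, together with the exact coordinates of every measured mode.

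Condition on $x$ and on everything revealed so far. The unmeasured coordinates are then independent Gaussians of variance $1/(2z^2)$. Indeed, passive optics acts orthogonally, and revealing some independent coordinates does not affect the others.

Along a fixed branch, list the means of all coordinates, freezing each mode when it is measured. This list is a known vector plus $Wx$, for some matrix $W$. Controls preserve the norm of each column of $W$. The signal changes column $k$ at speed at most $g\sqrt{2K}\,|\partial f/\partial x_k|$. By (4),
$$\text{every column of }W\text{ has norm at most }g\sqrt{K/T}.\tag{6}$$

Subtract the known offset from a revealed coordinate and multiply by $\sqrt2z$. The result is the answer to a noisy query, and (6) shows that Lemma 2 applies with $\beta=2g^2Kz^2/T$. Together with (3), this gives $\frac13\le Cg^2Kz^2\sqrt{\tau/T}$, which is bound (I). ∎

### 3. Photodetection protocols

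Given $x$ and the earlier outcomes, the unmeasured modes are in a product of coherent states. Absorb known displacements into the detectors, and refine each POVM to rank one. Step $i$ then measures a coherent state $|\lambda_i\cdot x\rangle$, where $\lambda_i\in\mathbb C^{2N}$ and the POVM depend on earlier outcomes.

The argument for (6) applies unchanged, and quadratures are $\sqrt2$ times amplitudes. With $B=g^2K\tau\ge1$, every branch therefore satisfies
$$\sum_i|\lambda_{i,k}|^2\le\frac B{2N}\quad\text{for all }k,\qquad\text{and hence}\qquad\sum_i\|\lambda_i\|^2\le B.\tag{7}$$
Put $\sigma_i=\|\lambda_i\|$ and $t_i=|\lambda_i\cdot x|/\sigma_i$. Steps with $\sigma_i=0$ can be sampled without queries, and we ignore them.

**Lemma 3 (Simulating one detector).** *Let $P$ be the outcome law of one step, and let $0<\delta\le1$. For an absolute constant $C_0$, there is a linear-query procedure whose output law $\tilde P$ satisfies, for every $x$,*
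$$\|\sqrt{\tilde P}-\sqrt P\|\le C_0\,\delta\sigma t^2.$$
*When the right side is at most $1$, its expected cost given $x$ is at most $C\sigma^2/\delta^2$.*

*Proof.* Put $\alpha=\lambda\cdot x$ and $\eta=\sigma/\delta$. If $\eta\ge1$, learn $\alpha$ with two exact queries and sample from $P$. Assume from now on that $\eta<1$.

Write $P(y)=|\langle e_y|\alpha\rangle|^2$, and let $u_y=\langle e_y|0\rangle$ and $v_y=\langle e_y|1\rangle$ in the Fock basis. Both $u$ and $v$ are unit vectors. With $s=|\alpha|^2$,
$$\big\||\alpha\rangle-|0\rangle-\alpha|1\rangle\big\|^2=2+s-2(1+s)e^{-s/2}\le s^2.$$
So $\sqrt P$ is within distance $|\alpha|^2$ of the vector $(|u_y+\alpha v_y|)_y$.

Let $m_y=\max\{|u_y|,\eta|v_y|\}$, so that $\sum_ym_y^2\le2$. A trial proposes $y$ with probability $m_y^2/2$, and fails with the remaining probability. It then proceeds in one of two ways.

- If $|u_y|>\eta|v_y|$, put $b_y=\alpha v_y/u_y$. Make the noisy query $\sqrt{2\pi}\operatorname{Re}b_y$, and accept if the answer is positive.
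- Otherwise, learn $\alpha$ with two exact queries, and accept with probability $\min\{1,|u_y+\alpha v_y|^2/(2m_y^2)\}$.

Trials are repeated until one accepts. Since $\eta<1$, the first case occurs for some $y$, so the procedure stops almost surely. Write $Q(y)/4$ for the probability that a trial outputs $y$.

In the first case, $Q(y)=2|u_y|^2\Phi(\sqrt{2\pi}\operatorname{Re}b_y)$, where $\Phi$ is the standard normal distribution function. For every $b\in\mathbb C$,
$$\Big|\sqrt{2\Phi(\sqrt{2\pi}\operatorname{Re}b)}-|1+b|\Big|\le C|b|^2.$$
Indeed, for $|b|\le\frac12$ both terms equal $1+\operatorname{Re}b+O(|b|^2)$, and otherwise both are $O(|b|)$. It follows that
$$\big|\sqrt{Q(y)}-|u_y+\alpha v_y|\big|\le C|v_y||\alpha|^2/\eta.\tag{8}$$

In the second case, $\sqrt{Q(y)}=\min\{\sqrt2\eta|v_y|,\ |u_y+\alpha v_y|\}$. The left side of (8) is then at most $|v_y|\,(|\alpha|-(\sqrt2-1)\eta)_+\le|v_y||\alpha|^2/\eta$. So (8) holds here too.

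Square (8) and sum over $y$. Since $|\alpha|^2/\eta=\delta\sigma t^2$, we obtain $\|\sqrt Q-\sqrt P\|\le\frac12C_0\delta\sigma t^2$ for a suitable $C_0$. Normalizing $\sqrt Q$ gives $\sqrt{\tilde P}$ and at most doubles this distance.

A trial has expected cost at most $\pi\sigma^2+\eta^2\le5\eta^2$. If $C_0\delta\sigma t^2\le1$, then $\|\sqrt Q\|\ge\frac12$, so each trial accepts with probability at least $1/16$. This proves the cost bound. ∎

An adaptive learner could try to make $t_i$ large by aligning $\lambda_i$ with $x$. The next lemma limits this.

**Lemma 4.** *With or without an echo, for every $\epsilon\in(0,1)$,*
$$\Pr\Big[\sum_i\sigma_i^2t_i^4>CB^3/\epsilon^2\Big]\le\epsilon.$$

*Proof.* Let $p(y|x)$ be the law of the full transcript. Measuring $|\alpha\rangle$ and $|\alpha'\rangle$ gives laws with fidelity at least $e^{-|\alpha-\alpha'|^2/2}$. By (7) and (F4), changing $x_k$ by $h$ moves the vector $\sqrt{p(\cdot|x)}$ by at most $|h|\sqrt{B/2N}$. Hence $\sum_y\|\nabla\sqrt{p(y|x)}\|^2\le B$ almost everywhere. Apply (F2) to each $\sqrt{p(y|\cdot)}$ and sum over $y$. This gives $\mathsf I(x;y)\le4B$.

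Let $Z=e+\sum_i(\sigma_i^2/B)\,e^{t_i^2/8}$. If $x$ is independent of $y$, then given $y$, each $t_i^2$ is a convex combination of squares of centred Gaussians of variance at most $2$. Thus $\mathbb E'Z\le e+\sqrt2$, and (F3) gives $\mathbb E\log Z\le6B$.

The function $s\mapsto\log^2(e+s)$ is concave and positive on $[0,\infty)$. By Jensen's inequality and (7),
$$\sum_i\sigma_i^2t_i^4\le64B\log^2Z.$$
Markov's inequality for $\log Z$ finishes the proof. ∎

*Proof of bound (II).* Fix a constant $\epsilon>0$ with $2\epsilon+2\sqrt{2\epsilon}\le1/12$. Take $\delta^2=c\epsilon^3/B^3$ and put $h_i=(C_0\delta\sigma_it_i^2)^2$. By Lemma 4, the true protocol has $\sum_ih_i\le\epsilon$ with probability at least $1-\epsilon$.

For fixed $x$, the number $h_i$ is determined before step $i$. Define a hybrid process that uses Lemma 3 at step $i$ while $h_1+\dots+h_i\le\epsilon$, and switches to the true detectors afterwards. It has three properties.

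- By (F4), it is within total variation distance $\sqrt{2\epsilon}$ of the true protocol.
- Consequently, on average over $x$, it switches with probability at most $\epsilon+\sqrt{2\epsilon}$.
- Its expected query cost is at most $CB/\delta^2$. So its cost exceeds $R=CB/(\epsilon\delta^2)=O(B^4)$ with probability at most $\epsilon$.

Now consider the linear-query algorithm that uses Lemma 3 at every step and aborts before its cost exceeds $R$. It agrees with the hybrid unless the hybrid switches or exceeds that cost. Under every hypothesis, its output is therefore within $1/12$ of the true transcript.

By (3) and Lemma 2, $\frac16\le CB^4/\sqrt T$. This is bound (II). ∎

### 4. Few-level protocols

Refine the protocol so that its initial state is pure and each outcome has a single Kraus operator. A transcript $y$ then fixes all operations and their times. It determines an unnormalized final vector $\psi_y(x)$, with $p(y|x)=\|\psi_y(x)\|^2$.

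**Lemma 5.** *Consider any protocol with $\|\sum_mc_m\|\le\Gamma$, and put $\kappa=\Gamma\sqrt{2/T}$. Every partial derivative $\partial$ of order $q$ in $x$ satisfies*
$$\sum_y\|\partial\psi_y\|^2\le\kappa^{2q},\qquad\sum_y|\partial p(y|x)|\le(2\kappa)^q.$$

*Proof.* Write $H(t)=\sum_kx_kH_k(t)$. By (4), $\int\|H_k(t)\|\,dt\le\kappa$. By Duhamel's formula, $\partial_{k_1}\cdots\partial_{k_q}\psi_y$ is an integral over $q$ times of the same evolution with $-iH_{k_1},\dots,-iH_{k_q}$ inserted. On the direct sum over transcripts, the evolution between insertions is an isometry. This gives the first bound. The second follows from the product rule and Cauchy–Schwarz. ∎

*Proof of bound (III).* Take $\Gamma=gK$ and put $B=2N\kappa^2=4g^2K^2\tau$. Let $S=\lceil C_1B^2\rceil$ for a large constant $C_1$. If $S>N$, the bound already holds, so assume $S\le N$.

Cut the pulses into at most $S$ consecutive slices of length $\ell=\lceil N/S\rceil\le2N/S$, the last possibly shorter. We write $I,J$ for slices and for the corresponding sets of coordinates. The event $\Delta<\ell$ has probability at most $2\tau/S$. Outside it, $E_\theta$ links only distinct slices, and it links at most $4S$ ordered pairs $(I,J)$.

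*Step 1: interpolation.* For such $\theta$, (F1) gives
$$P_\theta(y)-P_0(y)=\frac12\int_0^1\sum_{(I,J)}\mathbb E_{x\sim\mathcal N(0,\mathbb 1+sE_\theta)}\big\langle(E_\theta)_{IJ},\nabla^2_{IJ}\,p(y|x)\big\rangle\,ds.\tag{9}$$

*Step 2: switching off two slices.* Let $x^{IJ}$ be $x$ with its coordinates in $I\cup J$ set to zero. In the $(I,J)$ term of (9), evaluate the Hessian at $x^{IJ}$ in place of $x$.

At most $4\ell$ coordinates are affected, and each row of the covariance has $\ell^1$ norm at most $3$. So the covariances of $x$ and $x^{IJ}$ differ by at most $24\ell$ in entrywise $\ell^1$ norm. By (F1) and Lemma 5, for all $k,l$,
$$\sum_y\big|\mathbb E\,(\partial_k\partial_lp)(y|x)-\mathbb E\,(\partial_k\partial_lp)(y|x^{IJ})\big|\le12\ell(2\kappa)^4.$$
The entries of $E_\theta$ have absolute sum at most $4N$. The total change in (9), summed over $y$, is therefore at most $CN\ell\kappa^4\le CB^2/S$.

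*Step 3: low rank.* Fix $y$. The joint operations cut the slices into at most $S+G$ pieces in total. On each piece, the evolution is a tensor product of $K$ matrices of size at most $d\times d$ and a signal-independent operator on the computer.

Thus $p(y|x)$ depends on $x_I$ only through the real and imaginary parts of the entries of the matrices belonging to slice $I$. Each of these is a function of $x_I$ alone. Let $\Pi_{y,I}$ project onto the span of their gradients at $x_I=0$. For $I\ne J$, the chain rule shows that $X_{y,IJ}=(\nabla^2_{IJ}p)(y|x^{IJ})$ satisfies
$$X_{y,IJ}=\Pi_{y,I}\,X_{y,IJ}\,\Pi_{y,J}.\tag{10}$$
The projector $\Pi_y=\bigoplus_I\Pi_{y,I}$ depends on neither $x$ nor $\theta$. Its rank is at most $R=2Kd^2(S+G)$.

Moreover, $\partial_k\partial_lp=2\operatorname{Re}\big(\langle\partial_k\psi_y|\partial_l\psi_y\rangle+\langle\psi_y|\partial_k\partial_l\psi_y\rangle\big)$. By Cauchy–Schwarz and Lemma 5, for every $x$,
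$$\sum_y\|X_{y,IJ}\|_F\le4\sqrt{|I||J|}\,\kappa^2\le8\ell\kappa^2.\tag{11}$$

*Step 4: most transcripts miss the echo.* Call $y$ *good* for $\theta$ if $\|\Pi_yE_\theta\Pi_y\|_F\le\epsilon$. Lemma 1 gives $\mathbb E_\theta\|\Pi_yE_\theta\Pi_y\|_F^2\le R^2/T$ for every $y$. Hence
$$\mathbb E_\theta P_0(y\text{ is not good})\le R^2/(\epsilon^2T).$$
By (10) and (11), the good transcripts contribute at most $CS\ell\kappa^2\epsilon\le CB\epsilon$ in absolute sum to the modified form of (9).

Finally,
$$\mathrm{TV}(P_0,P_\theta)=\sum_y\big(P_0(y)-P_\theta(y)\big)_+\le P_0(y\text{ is not good})+\sum_{y\text{ good}}|P_0(y)-P_\theta(y)|.$$
Averaging over $\theta$ and using (3),
$$\frac13\le\frac{2\tau}S+\frac{CB^2}S+CB\epsilon+\frac{R^2}{\epsilon^2T}.$$
Choose $C_1$ large and $\epsilon=c/B$, so that the first three terms sum to at most $1/6$. Then $RB\ge c\sqrt T$. Since $R\le CKd^2GB^2$, we get $Kd^2GB^3\ge c\sqrt T$, which is bound (III). ∎

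## Appendix E: Protocols

### 1. The protocol with a small quantum memory

Put $L=2T$. Each of the two sensing qubits has $c_m=g|0\rangle\langle1|$, where $g\le1$ is a small constant chosen below. Each has its own register of $n+1$ qubits, storing an integer $k\in\{-T,\dots,T-1\}$ in two's complement. The sensor and its register are coupled by
$$H_c=\pi\,\hat k\otimes|1\rangle\langle1|.$$
Since $\hat k$ is linear in the register bits, this is a static two-body Hamiltonian.

**Compensating the pulse shape.** Let $h(\omega)=\int_0^1\varphi(s)e^{i\omega(s-1)}ds$. For $|\omega|\le\pi$,
$$1\ge|h(\omega)|\ge\operatorname{Re}\big(e^{i\omega/2}h(\omega)\big)\ge h_*:=\int_0^1\varphi(s)\sin(\pi s)\,ds>0.$$
Let $h_k$ be the value of $h$ at $\pi k/T$ after rounding $k$ to a constant number of leading bits. We keep enough bits that $|h(\pi k/T)/h_k-1|\le g^2$. Define
$$|e\rangle=\frac{\gamma}{\sqrt L}\sum_kh_k^{-1}|k\rangle,$$
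where the normalization $\gamma$ lies in $[h_*,1]$. This is a state of $O(1)$ qubits tensored with $|+\rangle$ states.

**The measurement.** On $\mathbb C^L$, with indices modulo $L$, define
$$\mathcal F|j\rangle=L^{-1/2}\sum_ke^{2\pi ijk/L}|k\rangle,\qquad D_{p,q}|j\rangle=e^{2\pi iqj/L}|j+p\rangle.$$
The unitaries $D_{p,q}\otimes\overline{D_{p,q}}$ commute. Their common eigenbasis is the Bell basis. To measure it, subtract the second register from the first, then measure the first in the standard basis and the second in the Fourier basis. This takes $O(n^2)$ gates and, with Fourier-basis subtraction, no ancillas.

**One round.**

1. Prepare the two register–sensor pairs in $|e\rangle|0\rangle$ and $|\bar e\rangle|1\rangle$.
2. Evolve under the signal and $H_c$ for time $2$, and measure both sensors.
3. If both sensors have flipped, apply $\mathcal F^\dagger\otimes\overline{\mathcal F^\dagger}$ and measure in the Bell basis. Let $Z_{p,q}$ be the real part of the observed eigenvalue of $D_{p,q}\otimes\overline{D_{p,q}}$.
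4. Otherwise, set every $Z_{p,q}=0$.

**Lemma 6.** *For a suitable constant $g$, there is a constant $\eta>0$ such that the following holds for $1\le p\le T-1$. If $p\ne\Delta$, then $\mathbb EZ_{p,q}\le\eta$ for all $q$. If $p=\Delta$, then $\mathbb EZ_{p,q}\ge4\eta$ for some $q$.*

*Proof. The state of the registers.* Since $e^{-2iH_c}=\mathbb 1$, the evolution at register value $k$ equals the interaction-picture unitary $U_k$. This is generated by $g\,f(t)e^{i\pi kt}|1\rangle\langle0|+\text{h.c.}$ The generator is traceless, so $U_k\in SU(2)$. Thus, if $a_k=\langle1|U_k|0\rangle$, then $\langle0|U_k|1\rangle=-\bar a_k$.

The unnormalized state entering the Bell measurement is therefore $-|u\rangle|\bar u\rangle$, where $|u\rangle=\mathcal F^\dagger\sum_ke_ka_k|k\rangle$. Hence
$$\mathbb EZ_{p,q}=\mathbb E\,|\langle u|D_{p,q}|u\rangle|^2.\tag{12}$$

*The Dyson series.* Expand $a_k=\sum_{s\text{ odd}}a_k^{(s)}$ in powers of $g$. The first term is
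$$a_k^{(1)}=-ig\,h(\pi k/T)\,T^{-1/2}\sum_{j=1}^L\xi_je^{2\pi ijk/L}.$$
The term $a_k^{(s)}$ is $g^s$ times an integral, over an $s$-simplex, of $s$ factors $f$ or $\bar f$ and a phase.

Bound $\mathbb E|a_k^{(s)}|^4$ by Wick's theorem, replacing each pair contraction by $|\mathbb Ef(t)\overline{f(t')}|$. The resulting integrand is symmetric in all its variables, and $\iint_{[0,2]^2}|\mathbb Ef(t)\overline{f(t')}|\le4$. Using $(4s-1)!!\le16^s(s!)^2$, we obtain
$$\mathbb E|a_k^{(s)}|^4\le\frac{g^{4s}\,(4s-1)!!\,4^{2s}}{(s!)^4}\le\frac{(4g)^{4s}}{(s!)^2}.$$
By Minkowski's inequality, $\mathbb E|a_k-a_k^{(1)}|^4\le Cg^{12}$.

Let $|\chi\rangle=T^{-1/2}\sum_{j=1}^L\xi_j|j\rangle$, which satisfies $\mathbb E\|\chi\|^4\le8$. The choice of $h_k$, and Jensen's inequality with weights $|e_k|^2$, give
$$|u\rangle=-ig\gamma\big(|\chi\rangle+|\epsilon\rangle\big),\qquad\mathbb E\|\epsilon\|^4\le Cg^8.$$
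Put $A_{p,q}=\langle\chi|D_{p,q}|\chi\rangle$. Replacing $\chi$ by $\chi+\epsilon$ changes it by at most $2\|\chi\|\|\epsilon\|+\|\epsilon\|^2$. So (12) implies
$$\Big|(g\gamma)^{-2}\sqrt{\mathbb EZ_{p,q}}-\sqrt{\mathbb E|A_{p,q}|^2}\Big|\le Cg^2.\tag{13}$$

*The ambiguity function.* We have $A_{p,q}=T^{-1}\sum_j\bar\xi_{j+p}\xi_je^{2\pi iqj/L}$, with indices modulo $L$. The covariance $\Sigma$ of $(\xi_j)_{j\le L}$ has norm at most $2$, so
$$\operatorname{Var}A_{p,q}=T^{-2}\operatorname{tr}(D_{p,q}\Sigma D_{p,q}^\dagger\Sigma)\le8/T.$$
Terms that wrap around involve pulses at distance $L-p>T$, and these have mean zero. Hence $\mathbb EA_{p,q}=0$ when $p\ne\Delta$.

For $p=\Delta$, choose $q$ so that $\omega=2\pi q/L-\nu$ has modulus at most $\pi/L$ modulo $2\pi$. Then
$$|\mathbb EA_{\Delta,q}|=\frac\rho T\Big|\sum_{j=1}^{L-\Delta}e^{i\omega j}\Big|\ge\frac{2\rho}\pi.$$
Choose $g$ with $Cg^2\le\rho/10$ in (13). For large $T$, the quantity $(g\gamma)^{-2}\sqrt{\mathbb EZ_{p,q}}$ is then at most $\rho/4$ when $p\ne\Delta$, and at least $\rho/2$ at the point just chosen. The lemma follows with $\eta=(g\gamma)^4\rho^2/16$, which is bounded below independently of $T$. ∎

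*Proof of Theorem 1, part 1.* Start rounds at times $0,3,6,\dots$. Different rounds depend on disjoint sets of the $w_j$, so they are independent. Shifting the starting time changes only $\nu_0$, so Lemma 6 applies to every round with the same $q$.

There are at most $2T^2$ pairs $(p,q)$, and $|Z_{p,q}|\le1$. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log T)=O(n)$ rounds bring every empirical average within $\eta$ of its expectation, with probability at least $2/3$. Output any $p\in\{1,\dots,T-1\}$ for which some average exceeds $2.5\eta$, and output $0$ if there is none. Each round uses $O(n^2)$ gates. ∎

### 2. A nearly optimal Gaussian protocol

*Proof of Theorem 1, part 3.* Put $b=g^2Kz^2$. For each pulse, prepare every sensing mode in a two-mode squeezed state with an ancilla, and afterwards measure the two squeezed joint quadratures. Averaging over the $K$ pairs gives an estimate $o_j$, equal to $\xi_j$ plus independent complex Gaussian noise of variance $T/b$.

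Take $\tau\ge2$. For $1\le p<T$ and $0\le q<N$, compute
$$Y_{p,q}=\frac1N\sum_{j=p+1}^No_j\,\bar o_{j-p}\,e^{-2\pi iqj/N}.$$
Its mean is zero for $p\ne\Delta$. For $p=\Delta$ and the best $q$, its mean has modulus at least $\rho/\pi$.

The covariance of $o$ has norm at most $2+T/b$. By (F5), $Y_{p,q}$ deviates from its mean by more than $\rho/10$ with probability at most $4\exp(-cN/(2+T/b)^2)$. A union bound shows that thresholding $|Y_{p,q}|$ at $0.15\rho$ succeeds once $N\ge C(2+T/b)^2\log T$. Thus $\tau=O(1+T\log T/b^2)$ suffices. ∎

### 3. Simulation with many unsqueezed modes

*Proof of Theorem 2.* Expose $K$ vacuum modes to each pulse, measure them by heterodyne detection, and average the outcomes. This yields $x+\sqrt{T/K}\,\zeta$, where $\zeta$ is a standard Gaussian vector. Simulate the given protocol classically on this estimate.

Apply (F1) to $p(y|x+\cdot)$, interpolating between the covariances $0$ and $(T/K)\mathbb 1$. By Lemma 5, the total variation error is at most
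$$\frac14\cdot\frac TK\cdot2N\,(2\kappa)^2=\frac{4\Gamma^2T\tau}K.\qquad∎$$
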